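# The Optimal Subsample Size for Elastic-Net and General Convex Penalized Regression

Claude

*Autonomous unpublished manuscript*

*Abstract:* Subsampling replaces a large regression problem by the same problem on a few reweighted observations. For arbitrary designs, the available general guarantees keep at least $d$ observations, where $d$ is the rank of the design. Random projections need only a number governed by a Gaussian width, but they mix the observations. In this article we determine the price of keeping actual observations. Let $m\le d$ be the squared local Gaussian width of the problem, normalized by the target accuracy. For every design, response and strictly convex penalty, order
$$\sqrt{\frac{dm}{\log(e+d/m)}}$$
weighted observations suffice. This order, including the logarithm, is optimal in the worst case over all selection rules. It is attained by a two-step algorithm that imposes randomly shifted bands on sampled residuals and discards the bands that are not tight. For Elastic-net regression with $p$ standardized covariates and fixed positive tuning parameters, the optimal size at a fixed small error has order $\sqrt p$. Reproducing the coefficients of the Lasso or of ridge regression can require order $p$.

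## 1. Introduction

A common way to handle a massive regression data set is to refit the model on a small weighted subsample. Much work concerns the choice of the subsampling probability (SSP), for example through leverage scores (Drineas et al., 2006) or A-optimality (Wang et al., 2018). Yu et al. (2023) developed the A-optimal approach for the Elastic-net of Zou and Hastie (2005). They smoothed the penalty and derived the asymptotic distribution of the subsample estimator. Their discussion points to the high-dimensional case, which their analysis does not cover. There a prior question arises: how many observations does a penalized fit need?

The known answers are mostly linear in the rank $d$. Boutsidis et al. (2013) obtained relative error $\varepsilon$ for any constrained least squares problem with $O(d/\varepsilon^2)$ observations. Without a penalty, Hanneke et al. (2025) showed that $2d$ weighted observations attain the optimal loss and that fewer than $d$ can give unbounded relative error. Zhang (2026) and Liu and Wang (2026) study the intermediate budgets. For ridge regression, $d$ can be replaced by the statistical dimension (Avron et al., 2017; Kacham and Woodruff, 2020), which may still have order $d$. For the Lasso, Zou et al. (2026) refined sensitivity sampling, but Chhaya et al. (2020) proved that approximating the entire criterion function is as hard as it is without a penalty. Mai et al. (2023) proved that sampling which ignores the response fails for sparse regression.

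Random projections behave differently. Pilanci and Wainwright (2015) showed that their size is controlled by a squared Gaussian width, which can be logarithmic in the dimension. We establish the counterpart of that theorem for subsampling. Since a subsample of size below $d$ cannot preserve the whole criterion, we ask it to preserve the minimizer. Our contributions are as follows.

1. *The optimal subsample size.* We determine the worst-case size, up to absolute constants, in terms of the rank and the local width. The result needs no statistical model, moment condition, incoherence or smoothing.
2. *A two-step algorithm.* A sequential SSP and one convex program attain this size. The main new step uses random shifts of the constraints to bound, by a Gaussian width, the number of observations that support the solution.
3. *Consequences for the Elastic-net.* We obtain matching upper and lower bounds on standardized data, and a local bound for sparse solutions.

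The article proceeds as follows. §2 sets up the problem and §3 states the main result. §4 constructs the SSP and §5 gives the algorithm. §6 treats the Elastic-net and §7 discusses the scope of the results. All proofs are in the Supplementary Materials.

## 2. Problem Setup

Let $\mathbf X\in\mathbb R^{N\times p}$ have rows $x_n^\top$ and rank $d\ge1$, and let $\mathbf Y\in\mathbb R^N$. Both are fixed. The full data criterion and its weighted version are
$$\mathcal L(\beta)=\frac1{2N}\|\mathbf Y-\mathbf X\beta\|^2+\mathcal P(\beta),\qquad 
\mathcal L_w(\beta)=\frac12\sum_{n=1}^Nw_n(y_n-x_n^\top\beta)^2+\mathcal P(\beta),$$
where $w_n\ge0$. The *size* of the subsample $w$ is its number of nonzero entries.

**Assumption 1.** The penalty $\mathcal P:\mathbb R^p\to\mathbb R\cup\{\infty\}$ is lower semicontinuous, is strictly convex on its nonempty convex domain, and has bounded sublevel sets.

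Then $\mathcal L$ and $\mathcal L_w$ have unique minimizers $\widehat\beta$ and $\beta_w$. No modulus of convexity enters our bounds on the size. Thus any norm penalty or closed convex constraint is covered after adding an arbitrarily small ridge term.

Put $\widehat\sigma^2=N^{-1}\|\mathbf Y-\mathbf X\widehat\beta\|^2$. If $\widehat\sigma=0$, then $\widehat\beta$ minimizes $\mathcal P$ and the empty subsample is exact, so we assume $\widehat\sigma>0$. For $0<\varepsilon\le1$, call $w$ *$\varepsilon$-accurate* if
$$\mathcal L(\beta_w)-\mathcal L(\widehat\beta)\le\varepsilon\widehat\sigma^2/2 .$$
This implies $N^{-1}\|\mathbf X(\beta_w-\widehat\beta)\|^2\le\varepsilon\widehat\sigma^2$. When $\mathcal P\ge0$, it also implies $\mathcal L(\beta_w)\le(1+\varepsilon)\mathcal L(\widehat\beta)$.

**Local width.** Fix a pilot $\beta_0$ with finite penalty and residuals $r_n=y_n-x_n^\top\beta_0$. Fix also $\sigma>0$ with $\sigma^2\ge\|r\|^2/N$. Unless stated otherwise, $\beta_0=\widehat\beta$ and $\sigma=\widehat\sigma$. Let $\mathbf U\in\mathbb R^{N\times d}$, with rows $u_n^\top$, be an orthonormal basis of the column space of $\mathbf X$. Define
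$$\theta(\beta)=\frac{\mathbf U^\top\mathbf X(\beta-\beta_0)}{\sqrt N},\qquad 
T=\{\theta(\beta):\mathcal P(\beta)\le\mathcal P(\beta_0),\ \|\theta(\beta)\|^2\le\varepsilon\sigma^2\},$$
$$\omega=\mathbb E\sup_{\theta\in T}g^\top\theta,\quad g\sim\mathcal N(0,\mathbf I_d),\qquad m_\varepsilon=\Big(\frac{\omega}{\varepsilon\sigma}\Big)^2 .$$

To compare with random projections, let $\mathcal K$ be the tangent cone of $\{\mathcal P\le\mathcal P(\widehat\beta)\}$ at $\widehat\beta$, and let $\mathbb W$ be the Gaussian width of the unit vectors in $\mathbf X\mathcal K$. Then $m_\varepsilon\le\mathbb W^2/\varepsilon$. In particular, $m_\varepsilon$ is at most the sketch size $\mathbb W^2/\varepsilon^2$ of Pilanci and Wainwright (2015).

Throughout, $c$ and $K$ are positive absolute constants that may change between lines, and
$$\ell(k)=\log(e+d/k),\qquad v(k)^2=k+d/\ell(k).$$

## 3. Main Results: The Optimal Subsample Size

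Let $C^*(d,m,\varepsilon)$ be the least integer such that every problem satisfying Assumption 1, with rank $d$ and $m_\varepsilon\le m$, has an $\varepsilon$-accurate subsample of at most that size.

**Theorem 1.** *For $d,m\ge256$ and $0<\varepsilon\le1/8$,*
$$c\min\Big\{d,\sqrt{\tfrac{dm}{\log(e+d/m)}}\Big\}\le C^*(d,m,\varepsilon)\le K\min\Big\{d,\sqrt{\tfrac{dm}{\log(e+d/m)}}\Big\}.$$
*The upper bound holds for all $d,m\ge1$ and $0<\varepsilon\le1$.*

Whenever the width parameter is $o(d)$, the subsample size is therefore $o(d)$ as well. The lower bound applies to every choice of observations and nonnegative weights, even one made with knowledge of $\widehat\beta$.

## 4. Subsampling Probabilities Design

For a symmetric $d\times d$ matrix $\mathbf H$, define
$$\mathbf M(\mathbf H)=100d\,(z\mathbf I-\mathbf H)^{-2},$$
where $z>\lambda_{\max}(\mathbf H)$ is the unique value giving trace one.

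> **Algorithm 1: Sequential Subsampling**
>
> **Input:** A size $k$ and a probability vector $\nu$ on $\{1,\dots,N\}$. Set $\mathbf A_0=0$.
>
> **Subsampling:** For $i=1,\dots,k$, draw $I_i$ from
> $$\pi_i(n)=\frac15\Big[\frac{r_n^2}{\|r\|^2}+\frac{\|u_n\|^2}{d}+u_n^\top\mathbf M(\mathbf A_{i-1})u_n+u_n^\top\mathbf M(-\mathbf A_{i-1})u_n+\nu_n\Big],$$
> and set
> $$a_i=\frac{u_{I_i}}{\sqrt{\pi_i(I_i)}},\qquad e_i=\frac{r_{I_i}}{\sqrt{N\pi_i(I_i)}},\qquad \mathbf A_i=\mathbf A_{i-1}+a_ia_i^\top .$$

If $r=0$, replace the first term in the bracket by $1/N$. Writing $\mathbb E_{i-1}$ for expectation given the past, we have
$$|e_i|\le\sqrt5\,\sigma,\qquad \mathbb E_{i-1}a_ia_i^\top=\mathbf I,\qquad \mathbb E_{i-1}e_ia_i=\mathbf U^\top r/\sqrt N. \tag{4.1}$$
The rescaled residual of draw $i$ is
$$f_i(\beta)=\frac{y_{I_i}-x_{I_i}^\top\beta}{\sqrt{N\pi_i(I_i)}}=e_i-a_i^\top\theta(\beta).$$

**Theorem 2.** *Algorithm 1 has the following properties.*

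*(a) Always, $\lambda_{\max}(\mathbf A_k)\le20d+10k$.*

*(b) If $k\ge240d$, then $\lambda_{\min}(\mathbf A_k)\ge k/4$ with probability at least $14/15$.*

*(c) Let $\varphi_i:\mathbb R\to\mathbb R$ be $B$-Lipschitz with $\varphi_i(0)=0$. It may depend on $e_i$ and on a fresh random variable independent of the draws. Then*
$$\mathbb E\sup_{\theta\in T}\Big|\sum_{i=1}^k\big\{\varphi_i(a_i^\top\theta)-\mathbb E_{i-1}\varphi_i(a_i^\top\theta)\big\}\Big|\le KB\,v(k)\,\omega .$$

Parts (a) and (b) adapt the barrier method of Batson et al. (2012), with the potential of Allen-Zhu et al. (2015). Randomized versions of that method are due to Lee and Sun (2015) and Chen and Price (2019). We mainly use it for $k\ll d$, where $\mathbf A_k$ is singular. The logarithmic gain in (c) parallels the one for sparse Bernoulli variables (Kearns and Saul, 1998).

## 5. Implementation

A subsample of size $C\ll d$ can estimate the gradient of the loss well, yet its minimizer can have huge residuals elsewhere. To prevent this, we draw blocks of sizes $2C,4C,\dots$ and constrain their residuals, using wider bands for larger blocks. An observation in these blocks is retained only if its band is tight.

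> **Algorithm 2: Two-Step Algorithm**
>
> **Input:** $\beta_0$, $\sigma$ and an integer $C\ge1$. If $\beta_0$ minimizes $\mathcal P$, return $w=0$.
>
> **Step 1:** Let $J$ be the least positive integer with $2^JC\ge240d$. In the order $j=J,J-1,\dots,0$, obtain a block $\mathcal B_j$ of $2^jC$ draws from a new run of Algorithm 1. Take $\nu$ uniform for $j=J$. For $j<J$, take $\nu=\bar\pi_{j+1}$, the average of the SSPs used in $\mathcal B_{j+1}$.
>
> **Step 2:** Put $b_j=2^{1+j/2}\sigma$. For $i\in\mathcal B_j$ with $j\ge1$, draw an independent $Z_i$ with density $\frac12e^{-|z|}$, and set
> $$s_i=\frac{b_j}{2j}\,\mathrm{median}(-2j,Z_i,2j).$$
> Let $\breve\beta$ minimize
> $$\widetilde{\mathcal L}(\beta)=\frac1{2C}\sum_{i\in\mathcal B_0}f_i(\beta)^2+\mathcal P(\beta)$$
> subject to
> $$\mathcal P(\beta)\le\mathcal P(\beta_0),\qquad |f_i(\beta)-s_i|\le2b_j\quad(i\in\mathcal B_j,\ j\ge1). \tag{5.1}$$
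>
> **Output:** Let $\mu$ be the Lagrange multiplier of the first constraint. Let $\gamma_i$ be the upper multiplier minus the lower multiplier of band $i$. Put $c_i=1/C$ on $\mathcal B_0$, $c_i=\gamma_i/f_i(\breve\beta)$ for tight bands, and $c_i=0$ otherwise. Return
> $$w_n=\frac1{1+\mu}\sum_{i:I_i=n}\frac{c_i}{N\pi_i(n)} .$$

**Theorem 3.** *There are absolute constants $K_1,K_2$ with the following property. Suppose that Assumption 1 holds, that $\mathcal L(\beta_0)-\mathcal L(\widehat\beta)\le\varepsilon\sigma^2/512$, and that $m\ge\max(1,m_\varepsilon)$. Let*
$$C\ge K_1\big(m+\sqrt{dm/\ell(m)}\big).$$
*Then Algorithm 2 returns nonnegative weights. With probability at least $4/5$, their size is at most $K_2C$ and*
$$\mathcal L(\beta_w)-\mathcal L(\widehat\beta)\le\varepsilon\sigma^2/2 .$$

The tight bands are counted by differentiating the fitted residuals with respect to the shifts and integrating by parts. This is related to the degrees-of-freedom identities of Stein (1981), Meyer and Woodroofe (2000) and Zou et al. (2007). Here the noise is placed in the constraints, so the divergence counts observations.

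## 6. Application to Elastic-Net Regression

Let $\mathcal P(\beta)=\lambda_1\|\beta\|_1+\frac{\lambda_2}2\|\beta\|^2$. In the notation of Yu et al. (2023), $\lambda_1=\lambda\eta/N$ and $\lambda_2=\lambda(1-\eta)/N$.

**Assumption 2.** The response $\mathbf Y$ and every column of $\mathbf X$ have Euclidean norm at most $\sqrt N$.

**Corollary 1.** *Let Assumption 2 hold, with $p\ge2$, $0<\lambda_1\le1$ and $\lambda_2>0$.*

*(a) Suppose $\log(2p)/(\lambda_1\varepsilon)^2\le p^{1-\gamma}$ for some $\gamma\in(0,1)$. Then a subsample of size at most $K\gamma^{-1/2}\sqrt p/(\lambda_1\varepsilon)$ satisfies*
$$\mathcal L(\beta_w)\le(1+\varepsilon)\mathcal L(\widehat\beta),\qquad\|\beta_w-\widehat\beta\|^2\le\varepsilon/\lambda_2 .$$

*(b) Let $\widehat\beta$ have $s\ge1$ nonzero entries, and put $s_*=(\sqrt s+\lambda_2\|\widehat\beta\|/\lambda_1)^2$. Suppose that for some $\phi>0$, $\|\mathbf X\Delta\|^2\ge N\phi\|\Delta\|^2$ whenever $\|\Delta\|_1\le2\sqrt{s_*}\|\Delta\|$. Then there is an $\varepsilon$-accurate subsample of size at most $K\sqrt{d\,s_*\log(2p)/(\phi\varepsilon)}$.*

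**Theorem 4.** *Let $p^{-1/2}\le\lambda_1\le1/4$, $0\le\lambda_2\le1$ and $1\le C\le p/60$. There are data satisfying Assumption 2 such that, for every $w$ of size at most $C$, every minimizer $\beta$ of $\mathcal L_w$ satisfies*
$$\mathcal L(\beta)-\mathcal L(\widehat\beta)\ge c\min\{1,\sqrt p/(\lambda_1C)\}.$$
*If $\lambda_2\ge\lambda_1^2$, the same lower bound holds for $\lambda_2\|\beta-\widehat\beta\|^2$. If $\lambda_2=0$, then $\widehat\beta$ is unique and $\|\beta-\widehat\beta\|\ge\|\widehat\beta\|=1/(4\lambda_1)$.*

In this range, the order $\sqrt p/(\lambda_1\varepsilon)$ in Corollary 1(a) is therefore optimal for small $\varepsilon$ and fixed $\gamma$. For the squared coefficient error, which underlies A-optimality, both penalties are needed. The Lasso requires order $p$ observations by Theorem 4. For ridge regression, take $\mathbf X=\sqrt p\,\mathbf I_p$ and $\mathbf Y=\mathbf 1$. Every omitted observation then has a zero coefficient, so $\|\beta_w-\widehat\beta\|^2\ge(1-C/p)\|\widehat\beta\|^2$.

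## 7. Discussions

Our results concern the number of observations retained. Algorithm 2 uses the responses and an accurate pilot, and it solves a convex program on $O(d+C)$ draws. We do not claim that it is faster than fitting the full data. The subsample is built for one given penalty.

Theorem 1 is sharp in the worst case for given $d$ and $m$, and particular designs can need far fewer observations. We do not know whether a single round of independent draws with inverse probability weights can attain the same size.

## Supplementary Materials

We use Talagrand's comparison theorem (Talagrand, 1987; 2014, Chapter 2) in the following form. Let $T\subset\mathbb R^d$ be bounded and contain $0$. Let $(S_\theta)_{\theta\in T}$ be a continuous process with $S_0=0$ such that, for all $\theta,\theta'\in T$ and all real $t$,
$$\mathbb E e^{t(S_\theta-S_{\theta'})}\le e^{t^2\tau^2\|\theta-\theta'\|^2}.$$
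Then $\mathbb E\sup_T|S_\theta|\le K\tau\,\mathbb E\sup_Tg^\top\theta$.

### S1. Proof of Theorem 2

*Parts (a) and (b).* Define
$$\Psi(\mathbf H)=\min_{z>\lambda_{\max}(\mathbf H)}\big\{z+100d\,\mathrm{tr}(z\mathbf I-\mathbf H)^{-1}\big\}.$$
Then $\Psi(\mathbf H)\ge\lambda_{\max}(\mathbf H)$ and $\Psi(0)=20d$. The minimizing $z$ is the one defining $\mathbf M(\mathbf H)$. Write $\mathbf R=(z\mathbf I-\mathbf H)^{-1}$.

For $\mathbf H=\pm\mathbf A_{i-1}$, the definition of $\pi_i$ gives $\|a_i\|^2\le5d$ and $a_i^\top\mathbf M(\mathbf H)a_i\le5$. Hence
$$0\le a_i^\top\mathbf Ra_i\le\|a_i\|\,\|\mathbf Ra_i\|\le\sqrt{5d\cdot5/(100d)}=1/2 .$$
The same $z$ therefore remains admissible after adding $\pm a_ia_i^\top$. The Sherman–Morrison formula yields
$$\Psi(\mathbf A_i)\le\Psi(\mathbf A_{i-1})+10,\qquad \Psi(-\mathbf A_i)\le\Psi(-\mathbf A_{i-1})-\tfrac23\zeta_i,$$
where $\zeta_i=a_i^\top\mathbf M(-\mathbf A_{i-1})a_i$. The first inequality proves (a).

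Each $\zeta_i$ lies in $[0,5]$ and has conditional mean $1$, so its conditional variance is at most $4$. By Chebyshev's inequality, $\sum_i\zeta_i\ge k/2$ except with probability $16/k\le1/15$. On that event $\lambda_{\min}(\mathbf A_k)\ge k/3-20d\ge k/4$, which proves (b).

*Part (c).* Write $\ell=\ell(k)$. For every real $x$,
$$e^{x-x^2/\ell}\le1+x+e^{\ell/4}x^2 .$$
For $x\le1$ this follows from $e^x\le1+x+x^2$. For $x>1$ it follows from $x-x^2/\ell\le\ell/4$.

Fix $\theta,\theta'$. Put $V_i=\varphi_i(a_i^\top\theta)-\varphi_i(a_i^\top\theta')$ and $\rho=B\|\theta-\theta'\|$. By (4.1), $\mathbb E_{i-1}V_i^2\le\rho^2$, so
$$\mathbb E_{i-1}\exp(tV_i-t^2V_i^2/\ell)\le\exp\big(t\,\mathbb E_{i-1}V_i+t^2e^{\ell/4}\rho^2\big).$$
By (a), $\sum_iV_i^2\le(20d+10k)\rho^2$. Iterating the conditional bound gives
$$\mathbb E\exp\Big(t\sum_i(V_i-\mathbb E_{i-1}V_i)\Big)\le\exp\Big(t^2\rho^2\Big[\frac{20d+10k}{\ell}+ke^{\ell/4}\Big]\Big).$$
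Since $(e+y)^{1/4}\le K\{1+y/\log(e+y)\}$ for $y\ge0$, the bracket is at most $Kv(k)^2$. The comparison theorem proves (c). ∎

### S2. Proof of Theorem 3

If $\beta_0$ minimizes $\mathcal P$, then $\beta_w=\beta_0$ and the claim holds. Assume otherwise.

**The weights reproduce $\breve\beta$.** For $j\ge1$ we have $|e_i|\le\sqrt5\sigma<b_j$ and $|s_i|\le b_j$. Thus $\beta_0$ lies strictly inside every band. Moving slightly toward the minimizer of $\mathcal P$ makes every inequality in (5.1) strict. By Slater's condition, multipliers exist and $\breve\beta$ minimizes
$$\widetilde{\mathcal L}(\beta)+\mu\mathcal P(\beta)+\sum_i\gamma_if_i(\beta)$$
over the domain of $\mathcal P$, with $\gamma_i=0$ unless band $i$ is tight.

At an upper endpoint, $f_i(\breve\beta)\ge b_j$ and $\gamma_i\ge0$. At a lower endpoint, $f_i(\breve\beta)\le-b_j$ and $\gamma_i\le0$. So $c_i\ge0$, and $\breve\beta$ also minimizes $\frac12c_if_i(\beta)^2-\gamma_if_i(\beta)$ for each band. Adding these functions to the preceding display gives $(1+\mu)\mathcal L_w$. Hence $\beta_w=\breve\beta$.

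**Two numerical bounds.** Write $v=v(C)$. We claim that
$$v(2^jC)^2\le K(1+j)v^2\quad(0\le j\le J),\qquad mv^2/C^2\le4/K_1. \tag{S.1}$$
First, $\ell(C)\le\ell(2^jC)+j\le(1+j)\ell(2^jC)$. If $2^jC\le480d$, then also $2^jC\le Kd/\ell(2^jC)$. Otherwise $j\le1$. The first bound follows in both cases.

For the second, put $x=m+\sqrt{dm/\ell(m)}$. Then $\ell(x)\ge\ell(m)/3$. This is immediate for $m\ge d$. For $m<d$ it follows from $d/x\ge\frac12\sqrt{d/m}$ and $(e+\frac12\sqrt y)^3\ge e+y$. Since $k\ell(k)$ is increasing,
$$C^2\ell(C)\ge K_1x^2\ell(x)\ge K_1dm/3 .$$
Together with $C\ge K_1m$, this proves (S.1).

**A good event.** Put $B_j=4b_j$, so that $B_{j+1}^2=2B_j^2$. Define
$$\chi_0(x)=\min(x^2,10B_0^2),\qquad \chi_J(x)=\min(x^2,B_J^2),$$
$$\chi_j(x)=\min(x^2,10B_j^2)-\min(x^2,B_j^2)\quad(0<j<J).$$
Each $\chi_j$ is $7B_j$-Lipschitz. Let
$$D_j=\sup_{\theta\in T}\frac1{2^jC}\Big|\sum_{i\in\mathcal B_j}\{\chi_j(a_i^\top\theta)-\mathbb E_{i-1}\chi_j(a_i^\top\theta)\}\Big|,$$
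$$\xi=\frac1C\sum_{i\in\mathcal B_0}e_ia_i-\frac{\mathbf U^\top r}{\sqrt N},\qquad D=\sup_{\theta\in T}|\xi^\top\theta|+\sum_{j=0}^JD_j .$$
Apply Theorem 2(c) to each block, conditionally on the blocks drawn before it. By (4.1), (S.1) and $\omega\le\varepsilon\sigma\sqrt m$,
$$\mathbb ED\le K\frac{\sigma v\omega}{C}\sum_{j\ge0}2^{-j/2}\sqrt{1+j}\le\frac{K\varepsilon\sigma^2}{\sqrt{K_1}} .$$
Let $\mathcal E$ be the event that $D\le\varepsilon\sigma^2/64$ and that the conclusion of Theorem 2(b) holds for $\mathcal B_J$. For large $K_1$, Markov's inequality gives $\mathbb P(\mathcal E)\ge13/15$. This event does not depend on the shifts.

**The bands control the quadratic term.** Work on $\mathcal E$. Let $\beta$ satisfy (5.1), and suppose that $\theta=\theta(\beta)\in T$. Then
$$|a_i^\top\theta|\le|e_i|+|s_i|+2b_j\le B_j\qquad(i\in\mathcal B_j,\ j\ge1). \tag{S.2}$$
For every $B>0$,
$$\mathbb E_{i-1}\min\{(a_i^\top\theta)^2,B^2\}=\sum_n\min\{(u_n^\top\theta)^2,B^2\pi_i(n)\}.$$
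For $j\ge1$, let $Q_j$ be the average of this quantity over $i\in\mathcal B_j$, with $B=B_j$. For $0\le j<J$ and each $i\in\mathcal B_j$, concavity and $\pi_i\ge\bar\pi_{j+1}/5$ give
$$Q_{j+1}\le\sum_n\min\{(u_n^\top\theta)^2,B_{j+1}^2\bar\pi_{j+1}(n)\}\le\mathbb E_{i-1}\min\{(a_i^\top\theta)^2,10B_j^2\}. \tag{S.3}$$

For $0<j<J$, (S.2) shows that $\chi_j(a_i^\top\theta)=0$ throughout $\mathcal B_j$. Averaging (S.3) over that block gives $Q_{j+1}\le Q_j+D_j$. Averaging it over $\mathcal B_0$ gives
$$Q_1\le C^{-1}\sum_{i\in\mathcal B_0}(a_i^\top\theta)^2+D_0 .$$
Finally, the eigenvalue bound for $\mathcal B_J$ and (S.2) give $\|\theta\|^2/4\le Q_J+D_J$. Combining these inequalities,
$$\frac14\|\theta\|^2\le\frac1C\sum_{i\in\mathcal B_0}(a_i^\top\theta)^2+\sum_{j=0}^JD_j. \tag{S.4}$$

**Accuracy.** Put $G(\beta)=\mathcal P(\beta)-\mathcal P(\beta_0)-r^\top\mathbf U\theta(\beta)/\sqrt N$. This function is convex and vanishes at $\beta_0$. Moreover,
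$$\mathcal L(\beta)-\mathcal L(\beta_0)=G(\beta)+\tfrac12\|\theta\|^2,$$
$$\widetilde{\mathcal L}(\beta)-\widetilde{\mathcal L}(\beta_0)=G(\beta)-\xi^\top\theta+\frac1{2C}\sum_{i\in\mathcal B_0}(a_i^\top\theta)^2 .$$
Suppose that $\beta$ is as above and that $\widetilde{\mathcal L}(\beta)\le\widetilde{\mathcal L}(\beta_0)$. Then (S.4) yields
$$G(\beta)+\|\theta\|^2/8\le D. \tag{S.5}$$
Let $\delta_0=\mathcal L(\beta_0)-\mathcal L(\widehat\beta)$. Evaluating $\mathcal L$ at $\beta_0+(\beta-\beta_0)/8$ gives $-\delta_0\le G(\beta)/8+\|\theta\|^2/128$. With (S.5), this implies
$$\|\theta\|^2\le16D+128\delta_0\le\varepsilon\sigma^2/2. \tag{S.6}$$

Every point on the segment from $\beta_0$ to $\breve\beta$ satisfies (5.1) and has $\widetilde{\mathcal L}\le\widetilde{\mathcal L}(\beta_0)$. By (S.6), no such point has $\|\theta\|^2=\varepsilon\sigma^2$. Hence on $\mathcal E$ we have $\breve\theta:=\theta(\breve\beta)\in T$, for every value of the shifts. Applying (S.5) and (S.6) at $\breve\beta$,
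$$\mathcal L(\breve\beta)-\mathcal L(\widehat\beta)\le\delta_0+D+\tfrac38\|\breve\theta\|^2\le\varepsilon\sigma^2/2 .$$

**The number of tight bands.** Fix $i\in\mathcal B_j$ with $j\ge1$. Condition on all the draws of Step 1 and on all the $Z$'s except $Z_i$. Let $\beta^{(i)}$ solve the program without band $i$, and put $\rho_i=f_i(\beta^{(i)})$. Then
$$f_i(\breve\beta)=\mathrm{median}(s_i-2b_j,\ \rho_i,\ s_i+2b_j). \tag{S.7}$$
Indeed, if $\rho_i$ is in the band, then $\breve\beta=\beta^{(i)}$. If $\rho_i>s_i+2b_j$ and $f_i(\breve\beta)<s_i+2b_j$, a small move from $\breve\beta$ toward $\beta^{(i)}$ remains feasible and lowers the objective, which is impossible. The remaining case is symmetric.

By (S.7), $f_i(\breve\beta)$ is a bounded Lipschitz function of $Z_i$. Almost everywhere, its derivative is
$$\frac{b_j}{2j}\,\mathbf 1\{|Z_i|<2j\text{ and band }i\text{ is tight}\}.$$
For any bounded Lipschitz $h$, integration by parts gives $\mathbb Eh'(Z_i)=\mathbb E[\mathrm{sign}(Z_i)h(Z_i)]$.

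Let $R_j$ count the tight bands in $\mathcal B_j$ with $|Z_i|<2j$, and let $\mathbb E_Z$ denote expectation over the shifts. On $\mathcal E$,
$$\frac{b_j}{2j}\,\mathbb E_ZR_j=\mathbb E_Z\sum_{i\in\mathcal B_j}\mathrm{sign}(Z_i)(e_i-a_i^\top\breve\theta)\le\mathbb E_Z\sup_{\theta\in T}\Big|\sum_{i\in\mathcal B_j}\mathrm{sign}(Z_i)a_i^\top\theta\Big| .$$
Theorem 2(c), with $\varphi_i(x)=\mathrm{sign}(Z_i)x$, and (S.1) now give
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{j\ge1}R_j\Big]\le K\frac{v\omega}{\sigma}\sum_{j\ge1}j\sqrt{1+j}\,2^{-j/2}\le K\varepsilon v\sqrt m\le KC .$$
The expected number of bands with $|Z_i|\ge2j$ is at most $\sum_{j\ge1}2^jCe^{-2j}\le C$. Block $\mathcal B_0$ contributes $C$ further draws. For large $K_2$, Markov's inequality bounds by $1/15$ the probability that $\mathcal E$ holds and the size exceeds $K_2C$. The total failure probability is at most $1/5$. ∎

### S3. Proof of Theorem 1

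*Upper bound.* The vector $N^{-1}\sum_n(y_n-x_n^\top\widehat\beta)x_n$ is a nonnegative combination of vectors in a $d$-dimensional space. By the conic form of Carathéodory's theorem, it is a nonnegative combination of at most $d$ of them. These weights preserve the optimality condition at $\widehat\beta$, so $C^*\le d$. This settles the case $m>d$. For $m\le d$ we have $m\le K\sqrt{dm/\ell(m)}$, and Theorem 3 applies with $\beta_0=\widehat\beta$ and $\sigma=\widehat\sigma$.

*Lower bound.* By monotonicity in $m$, assume $256\le m\le d$. Put $C=\lfloor c_0\sqrt{dm/\ell(m)}\rfloor$, where $c_0\le1/2$ is a small absolute constant. Since $x^2\log(ed/x)$ increases on $(0,d]$, we can choose $c_0$ so that
$$\frac{C^2\log(ed/C)}d\le c_0^2\{2+\log(1/c_0)\}\,m\le\frac m{512}. \tag{S.8}$$
Here and below, the terms involving $\log(ed/C)$ are read as zero if $C=0$.

Let $\alpha=8\varepsilon\le1$, $N=d$, $\mathbf Y=\mathbf 1$ and $\mathbf X=[-\mathbf 1,\mathbf I_d]$. For $\beta=(s,z)\in\mathbb R\times\mathbb R^d$, set
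$$\mathcal P(s,z)=\frac{(\alpha-s)^2}8+\frac{\|z\|^2}{16(C+1)}$$
on the set $\{0\le z_n\le s\le\alpha\text{ for all }n,\ \sum_nz_n\le Cs\}$, and $\mathcal P=\infty$ elsewhere. Assumption 1 holds. Every feasible residual $1+s-z_n$ is at least $1$, and $\mathcal L(\widehat\beta)\le\mathcal L(0)=\frac12+\alpha^2/8$. Hence $1\le\widehat\sigma^2\le5/4$.

There are at most $(ed/C)^C$ subsets of size at most $C$. Bounding the width of $T$ by that of the whole feasible set gives
$$\omega\le\frac\alpha{\sqrt d}\,\mathbb E\Big(\Big|\sum_ng_n\Big|+\max_{|S|\le C}\sum_{n\in S}g_n\Big)\le\alpha\Big(1+C\sqrt{\frac{2\log(ed/C)}d}\Big).$$
By (S.8), $m_\varepsilon\le128+256C^2\log(ed/C)/d\le m$.

Now let $w$ be supported on a set $S$ with $|S|\le C$, and write $\beta_w=(s,z)$. Suppose $s<\alpha/2$. A small move in the direction $(1,\mathbf 1_S)$ is feasible and leaves the fitted values on $S$ unchanged. It changes $\mathcal P$ at a rate of at most $-(\alpha-s)/4+s/8<0$, which contradicts optimality. So $s\ge\alpha/2$.

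The mean residual on the full data is then at least $1+s(1-C/d)\ge1+\alpha/4$. Therefore
$$\mathcal L(\beta_w)-\mathcal L(\widehat\beta)\ge\frac\alpha4-\frac{\alpha^2}8\ge\varepsilon>\frac{\varepsilon\widehat\sigma^2}2 .$$
Thus $C^*\ge C+1$. ∎

### S4. Proof of Corollary 1

Under Assumption 2, each coordinate of $\mathbf X^\top\mathbf Ug/\sqrt N$ is a centered Gaussian with variance at most one. So the image under $\theta(\cdot)$ of an $L_1$-ball of radius $R$ has Gaussian width at most $R\sqrt{2\log(2p)}$.

(a) Take $\beta_0=\widehat\beta$ and $\sigma^2=2\mathcal L(\widehat\beta)\le2\mathcal L(0)\le1$. If $\mathcal P(\beta)\le\mathcal P(\widehat\beta)$, then $\|\beta\|_1\le\sigma^2/(2\lambda_1)$. Hence $m_\varepsilon\le m:=\log(2p)/(\lambda_1\varepsilon)^2$. The quantity $d/\log(e+d/m)$ increases in $d$, and $d,m\le p$. Theorem 3 therefore gives size at most
$$K\sqrt{\frac{pm}{\log(e+p/m)}}\le\frac{K\sqrt p}{\sqrt\gamma\,\lambda_1\varepsilon},$$
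with $\mathcal L(\beta_w)-\mathcal L(\widehat\beta)\le\varepsilon\mathcal L(\widehat\beta)\le\varepsilon/2$. The $\lambda_2$-strong convexity of $\mathcal L$ gives the coefficient bound.

(b) Let $S$ be the support of $\widehat\beta$, and suppose $\mathcal P(\widehat\beta+\Delta)\le\mathcal P(\widehat\beta)$. By convexity,
$$\lambda_1\|\Delta_{S^c}\|_1\le\lambda_1\|\Delta_S\|_1+\lambda_2\|\widehat\beta\|\,\|\Delta\|,$$
so $\|\Delta\|_1\le2\sqrt{s_*}\|\Delta\|$. If also $\|\mathbf X\Delta\|^2/N\le\varepsilon\widehat\sigma^2$, then $\|\Delta\|_1\le2\widehat\sigma\sqrt{s_*\varepsilon/\phi}$. Hence $m_\varepsilon\le8s_*\log(2p)/(\phi\varepsilon)$. This bound exceeds $1$ because $\phi\le1$, so Theorem 1 applies. ∎

### S5. Proof of Theorem 4

**The data.** Put $N=\lceil p/2\rceil$, $h=\sqrt N/2$ and $\delta=\min\{1/2,\sqrt N/(16\lambda_1C)\}$. Let
$$x=\frac{\lambda_2}{4\lambda_1^2\delta(1+\delta)},\qquad k=\max(1,\lceil x\rceil),$$
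and define $\delta'\in[0,\delta]$ by $4k\lambda_1^2\delta'(1+\delta')=\lambda_2$. The hypotheses give $x\le\max\{1/(3\lambda_1^2),\,4C/(\lambda_1\sqrt N)\}\le p/3$, so $k+N\le p$. Set
$$a=2\lambda_1(1+\delta')\le3\lambda_1,\qquad b=2\lambda_1(1-\delta)-h/N\in[0,2\lambda_1].$$
Take $\mathbf Y=\mathbf 1$. The design has $k$ *signal* columns equal to $a\mathbf 1$ and $N$ *spike* columns $b\mathbf 1+h\mathbf 1_{\{n\}}$, with the remaining columns zero. Assumption 2 holds.

Let $\widehat\beta$ equal $1/(2ka)$ on the signal columns and zero elsewhere. All its residuals equal $1/2$. The optimality conditions hold because
$$a/2=\lambda_1+\lambda_2/(2ka),\qquad (b+h/N)/2=\lambda_1(1-\delta)<\lambda_1 .$$
If $\lambda_2=0$, the strict inequality and $k=1$ give uniqueness.

**No small subsample gives a positive signal coefficient.** Let $\beta$ minimize $\mathcal L_w$. Its signal coefficients are equal, by symmetry and uniqueness if $\lambda_2>0$, and because $k=1$ otherwise. Suppose they are positive.

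Write the $n$th fitted value as $F+h\beta_n$, where $\beta_n$ is the $n$th spike coefficient and $F$ is common to all observations. Put $V_n=w_n(1-F-h\beta_n)$ and $V=\sum_nV_n$. Optimality gives
$$aV\ge\lambda_1,\qquad bV+hV_n\in\lambda_1\partial|\beta_n|+\lambda_2\beta_n .$$
Some $n$ has $V_n\ge V/C>0$. For this $n$ we have $\beta_n\ge0$ and $1-F>h\beta_n\ge0$. A negative spike coefficient $\beta_l$ would require $V_l<0$, although its residual $1-F-h\beta_l$ would be positive. So all spike coefficients are nonnegative. Hence $F\ge0$ and $\beta_n\le1/h$.

It follows that $(b+h/C)\lambda_1/a\le\lambda_1+1/h$, and thus
$$\frac hC\le a-b+\frac3h\le4\lambda_1\delta+\frac{13h}N\le\frac h{2C}+\frac{13h}N .$$
This forces $C\ge N/26>p/60$, a contradiction. The signal coefficients are therefore nonpositive.

**The errors.** Let $z=2\lambda_1\sum_n|\beta_n|$, summing over spike coefficients. The mean of $\mathbf X(\beta-\widehat\beta)$ is at most $z-1/2$. Expanding $\mathcal L$ at $\widehat\beta$, and using the slack $\lambda_1\delta$ in each spike's optimality condition, gives
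$$\mathcal L(\beta)-\mathcal L(\widehat\beta)\ge\frac{\delta z}2+\frac12\Big(\frac12-z\Big)_+^2\ge\frac\delta{16}.$$
Also $\|\beta-\widehat\beta\|^2\ge\|\widehat\beta\|^2=1/(4ka^2)$, which equals $1/(16\lambda_1^2)$ when $\lambda_2=0$.

If $\lambda_2\ge\lambda_1^2$, then $x\ge1/3$, so $k\le3x$ and $\delta'\ge\delta/3$. In that case $\lambda_2\|\widehat\beta\|^2=\delta'/\{4(1+\delta')\}\ge\delta/18$. Since $\delta\ge c\min\{1,\sqrt p/(\lambda_1C)\}$, all the claims follow. ∎
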